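\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage[top=3cm,bottom=2cm,right=2cm,left=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\newcommand{\Su}{\mathrm{S}}
\newcommand{\SNS}{\mathrm{S}^{\mathrm{NS}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\title{\bfseries Deterministic Broadcast Channel Coding:\\ A $1/2$-Approximation and the One-Shot Power of\\ Non-Signaling Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
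We study the best success probability for sending given numbers of messages over one use of a two-receiver broadcast channel. For deterministic channels, Fawzi and Fermé gave an approximation algorithm of ratio $(1-e^{-1})^2\approx 0.40$. They also bounded the ratio of the unassisted to the non-signaling assisted success probability from below, by a quantity that tends to the same constant as the numbers of messages grow.

We raise both constants to $1/2$, for all deterministic channels and all numbers of messages, with a randomized algorithm running in expected polynomial time. We show that the second constant cannot exceed $\frac34(1-e^{-4/3})\approx 0.552$. As both numbers of messages grow, this is its exact limit for deterministic channels whose graph contains no $K_{t,t}$, for any fixed $t\geq 6$. For deterministic channels, we also find the asymptotically optimal exponent of the unassisted error when both message sets are reduced by large factors. Finally, we prove that if one of the two outputs may be noisy, the coding problem is NP-hard to approximate within any constant ratio, which answers a question of Fawzi and Fermé.
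\end{abstract}

\section{Introduction}
In a broadcast channel~\cite{Cover72}, one sender has a separate message for each of two receivers. The channel is deterministic when both outputs are functions of the input, and semi-deterministic when at least one of them is. The capacity region of deterministic channels was found by Marton and Pinsker~\cite{Marton77,Pinsker78}. Qiu, Chen and Poor~\cite{QCP26} recently expressed it through the degrees of a bipartite graph, and wrote the search for optimal error-free codes as an integer program.

One line of work asks what the three parties gain by sharing a non-signaling correlation, a resource that includes quantum entanglement. Fawzi and Fermé~\cite{FF24} showed that the capacity region of a deterministic channel is unchanged. Yao and Jafar then proved that it can grow for semi-deterministic channels~\cite{YJ25a}, and determined the assisted region, first for that class~\cite{YJ25b} and then for all broadcast channels~\cite{YJ26}. These capacity results do not say how large the gain can be in a single use of the channel.

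A second line of work concerns the complexity of finding good codes. Write $\Su(W,k_1,k_2)$ for the best probability of delivering a uniform pair of messages in $[k_1]\times[k_2]$ over $W$, and $\SNS(W,k_1,k_2)$ for its assisted version, which is the value of a linear program. For point-to-point channels, Barman and Fawzi~\cite{BF18} showed that $1-e^{-1}$ is both the worst ratio $\Su/\SNS$ and the best ratio achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. For deterministic broadcast channels, \cite{FF24} gives a $(1-e^{-1})^2$-approximation algorithm, and its main theorem states that for $\ell_1\leq k_1$ and $\ell_2\leq k_2$:
\begin{equation}\label{eq:FF}
\Su(W,\ell_1,\ell_2)\geq\Big(1-\frac{k_1^{k_1}e^{-k_1}}{k_1!}\Big)\Big(1-\big(1-\tfrac1{\ell_1}\big)^{k_1}\Big)\Big(1-\big(1-\tfrac1{\ell_2}\big)^{k_2}\Big)\SNS(W,k_1,k_2)\ .
\end{equation}
We are not aware of a later improvement of either bound. Both lose one factor for each receiver. Is this loss necessary? Could the point-to-point constant hold instead? And is any constant ratio achievable once noise is allowed?

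\paragraph{Contributions}
Our main result is that every deterministic broadcast channel satisfies
\[ \Su(W,k_1,k_2)\geq\tfrac12\,\SNS(W,k_1,k_2) \]
for all $k_1,k_2$, and that a code meeting this bound can be found in expected polynomial time; see Theorem~\ref{theo:half} and Corollary~\ref{cor:approx}. This improves the approximation ratio $(1-e^{-1})^2\approx0.3996$. It also improves the factor in~\eqref{eq:FF} for $(\ell_1,\ell_2)=(k_1,k_2)$, which tends to that same value.

We then show that the point-to-point constant fails: $\Su/\SNS$ can be as small as $c^*+o(1)$, where
\[ c^*:=\tfrac34\big(1-e^{-4/3}\big)\approx 0.5523\ . \]
We prove a matching lower bound, as $k_1,k_2\to\infty$, for deterministic channels whose graph excludes a fixed complete bipartite graph; see Theorem~\ref{theo:exact}. For unrestricted deterministic channels we do not close the gap between $1/2$ and $c^*$.

Next, suppose that $W$ is deterministic, that $\SNS(W,k_1,k_2)\geq\sigma$ for a fixed $\sigma>0$, and that both ratios $\rho_j:=k_j/\ell_j$ are large. The error bound given by~\eqref{eq:FF} is never below $1-\sigma$. Even for $\sigma=1$, it is of order $k_1^{-1/2}+e^{-\rho_1}+e^{-\rho_2}$ when $\ell_1,\ell_2$ are large. We replace it by $e^{-(1-o(1))\sigma\rho_1\rho_2}$, and show that the constant $1$ in the exponent is optimal; see Theorem~\ref{theo:backoff}.

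Finally, \cite{FF24} proves a hardness result in the value query model, and asks whether broadcast channel coding is NP-hard to approximate within every constant ratio. We prove that it is, already for semi-deterministic channels; see Theorem~\ref{theo:hard}. We also record that a ratio above $1-e^{-1}$ is NP-hard for deterministic channels. This last fact is essentially known from welfare maximization with coverage utilities~\cite{KLMM08,FV10}.

Several ingredients come from earlier work. The graph formulation and the linear program are those of~\cite{FF24}. Subgraphs of bounded degree serve as a relaxation in the work of Halldórsson, Kortsarz, Radhakrishnan and Sivasubramanian~\cite{HKRS07} on complete partitions, the closest graph problem that we know of. Cutting a sorted list into layers is a standard rounding device~\cite{ST93}. Discarding the bad classes of a random partition, and taking a union bound over the partitions of a random graph, are ideas from the study of complete minors~\cite{Thomason01,BCE80}. Our reductions start from the coloring game of~\cite{FHKS02}.

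\paragraph{Organization}
Section~\ref{section:prelim} contains the definitions and a flow relaxation. In Section~\ref{section:approx}, we give the $1/2$-approximation. In Section~\ref{section:NS}, we prove the two sharp bounds on non-signaling assistance. Section~\ref{section:hard} contains the hardness results.

\section{Preliminaries}\label{section:prelim}
\subsection{Broadcast Channels and Non-Signaling Assistance}
A broadcast channel is a conditional distribution $W(y_1y_2|x)$ on finite alphabets $\mathcal X,\mathcal Y_1,\mathcal Y_2$. A code consists of an encoder $e:[k_1]\times[k_2]\to\mathcal X$ and decoders $d_j:\mathcal Y_j\to[k_j]$, where $[k]:=\{1,\dots,k\}$. The largest probability that both decoders are correct on a uniform pair of messages is $\Su(W,k_1,k_2)$. Replacing $(e,d_1,d_2)$ by a three-party non-signaling box defines $\SNS(W,k_1,k_2)\geq\Su(W,k_1,k_2)$. We only use the following description of this quantity.

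\begin{proposition}[Section 4.2 of~\cite{FF24}]\label{prop:LP}
Consider the maximum of $\frac1{k_1k_2}\sum_{x,y_1,y_2}W(y_1y_2|x)r_{x,y_1,y_2}$ subject to:
\begin{gather*}
\sum_x r_{x,y_1,y_2}=1\ ,\qquad \sum_x r^1_{x,y_1}=k_2\ ,\qquad \sum_x r^2_{x,y_2}=k_1\ ,\qquad \sum_xp_x=k_1k_2\ ,\\
0\leq r_{x,y_1,y_2}\leq r^1_{x,y_1},r^2_{x,y_2}\leq p_x\ ,\qquad p_x-r^1_{x,y_1}-r^2_{x,y_2}+r_{x,y_1,y_2}\geq0\ .
\end{gather*}
This maximum is at least $\SNS(W,k_1,k_2)$, and is equal to it when $k_1,k_2\geq2$.
\end{proposition}

\subsection{Deterministic Channels as Bipartite Graphs}
The graph $G_W$ of a deterministic channel has left side $\mathcal Y_1$, right side $\mathcal Y_2$, and one edge for each pair of outputs produced by some input. Conversely, a bipartite graph with at least one edge defines a deterministic channel whose inputs are its edges.

Let $G=(V_1\sqcup V_2,E)$ be bipartite. A \emph{placement} is a pair of maps $d_j:V_j\to[k_j]$. We call the classes of $d_1$ \emph{rows} and those of $d_2$ \emph{columns}; they may be empty. A \emph{cell} is a pair made of a row and a column, and it is \emph{covered} if some edge joins them. The problem \textsc{DensestQuotientGraph} of~\cite{FF24} is to maximize the number of covered cells. For fixed decoders, the encoder can make a pair of messages succeed exactly when its cell is covered. Hence $\Su(W,k_1,k_2)$ is the largest fraction of cells that can be covered in $G_W$.

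\begin{definition}
A bipartite graph is \emph{admissible} if its left degrees are at most $k_2$, its right degrees are at most $k_1$, and it has at most $k_1k_2$ edges. The \emph{mass} of a set of edges is its cardinality divided by $k_1k_2$. The \emph{size} of a vertex is $\alpha_a:=\deg(a)/k_2$ for $a\in V_1$, and $\alpha_b:=\deg(b)/k_1$ for $b\in V_2$.
\end{definition}
In an admissible graph of mass $s$, all sizes lie in $[0,1]$, and $\frac1{k_j}\sum_{v\in V_j}\alpha_v=s\leq1$ for $j=1,2$.

\begin{proposition}\label{prop:flow}
If $W$ is deterministic, one can find in polynomial time an admissible subgraph of $G_W$ of mass at least $\SNS(W,k_1,k_2)$.
\end{proposition}
\begin{proof}
Take an optimal point of the program of Proposition~\ref{prop:LP}. For an edge $(y_1,y_2)$, let $z_{y_1y_2}$ be the sum of $r_{x,y_1,y_2}$ over the inputs $x$ that produce this edge. The constraints give:
\[ z_{y_1y_2}\leq1\ ,\quad \sum_{y_2}z_{y_1y_2}\leq\sum_xr^1_{x,y_1}=k_2\ ,\quad \sum_{y_1}z_{y_1y_2}\leq \sum_xr^2_{x,y_2}=k_1\ ,\quad \sum_{y_1,y_2}z_{y_1y_2}\leq \sum_x p_x=k_1k_2\ . \]
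So $z$ is a flow of value at least $k_1k_2\SNS(W,k_1,k_2)$ in a network with integer capacities. The integral flows of this network are the admissible subgraphs, and we take an integral maximum flow.
\end{proof}

\begin{definition}
The \emph{layered placement} of a set of vertices into $k$ classes is obtained as follows. Sort the vertices by nonincreasing degree and cut the list into \emph{layers} of $k$ vertices, completing the last one with isolated vertices. Then map each layer to $[k]$ by an independent uniform bijection.
\end{definition}

\subsection{Standard Inequalities}
\begin{proposition}\label{prop:tools}
Let $A$ be a random subset of a finite set, whose elements are included independently.
\begin{enumerate}
\item (Janson; see~\cite{JLR00}.) Let $(F_e)_e$ be a finite family of sets and $\mu:=\sum_e\Pb(F_e\subseteq A)$. Let $\Delta$ be the sum of $\Pb(F_e\cup F_{e'}\subseteq A)$ over unordered pairs $e\neq e'$ with $F_e\cap F_{e'}\neq\emptyset$. The probability that $A$ contains no $F_e$ is at most $\min(1,e^{-\mu+\Delta})\leq e^{-\mu}+\Delta$.
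\item (Efron--Stein; see~\cite{BLM13}.) If each element is included with probability $p$, and adding or removing $a$ changes $f(A)$ by at most $c_a$, then $\Var f(A)\leq p\sum_ac_a^2$.
\item (McDiarmid; see~\cite{BLM13}.) If a function of $n$ independent variables changes by at most $1$ when one variable changes, it exceeds its mean by more than $\tau$ with probability at most $e^{-2\tau^2/n}$.
\item (K\H{o}v\'ari--S\'os--Tur\'an~\cite{KST54}.) A bipartite graph with sides of $n_1$ and $n_2$ vertices and no complete bipartite subgraph $K_{t,t}$ has at most $2n_1n_2^{1-1/t}+tn_2$ edges.
\end{enumerate}
\end{proposition}

\section{Approximation Algorithm for Deterministic Channels}\label{section:approx}

\begin{theorem}\label{theo:half}
For every deterministic broadcast channel $W$ and all positive integers $k_1,k_2$:
\[ \Su(W,k_1,k_2)\geq\tfrac12\,\SNS(W,k_1,k_2)\ . \]
There is a randomized algorithm that always outputs a code meeting this bound, in expected time polynomial in $k_1k_2$ and the size of $W$.
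\end{theorem}

\begin{corollary}\label{cor:approx}
\textsc{DensestQuotientGraph} has a $1/2$-approximation algorithm running in expected polynomial time.
\end{corollary}
\begin{proof}
Replacing $k_j$ by $\min(k_j,|V_j|)$ does not change the optimal number of covered cells. Apply Theorem~\ref{theo:half} and use $\SNS\geq\Su$.
\end{proof}

The algorithm rounds the subgraph of Proposition~\ref{prop:flow} in the following way. On each side $j$, call \emph{heads} the $k_j$ vertices of largest degree, adding isolated vertices if there are too few. Send the heads to $[k_j]$ by a uniform bijection, and send every other vertex to an independent uniform element of $[k_j]$.

The analysis treats both sides at once, using two moments of the number of edges in a cell. It rests on the next inequality. That inequality is false for general integer variables, for instance for $X=2$. It holds here because each cell has only one head on each side.

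\begin{proposition}\label{prop:first}
Let $(V_1\sqcup V_2,E)$ be a bipartite graph, with $h\in V_1$ and $g\in V_2$. Let $N_h=N_g=1$, and let the other $N_v$ be independent Poisson variables with arbitrary means, possibly zero. Then $X:=\sum_{(a,b)\in E}N_aN_b$ satisfies:
\[ \Pb(X\geq1)\geq\E[X]-\tfrac15\E[X^2]\ . \]
\end{proposition}
\begin{proof}
The claim is equivalent to $\E[(X^2-5X+5)\one_{X\geq1}]\geq0$. We split the event $X\geq1$ into pieces and prove this on each piece.

Order the vertices, with $h$ first and $g$ second. Say that $u$ is present if $N_u\geq1$. When $X\geq1$, let $v$ be the first present vertex that has a present neighbor, and let $w$ be the first present neighbor of $v$. Note that $w$ comes after $v$. Condition on $v$, on $w$, and on the values $N_u$ for all $u$ before $v$. Besides fixing these values, the conditioning says exactly that:
\begin{itemize}
\item $N_u=0$ for every neighbor $u$ of a present vertex that comes before $v$;
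\item $N_u=0$ for every neighbor $u$ of $v$ that comes before $w$;
\item $N_v\geq1$ and $N_w\geq1$.
\end{itemize}
Each condition involves a single variable, so the variables stay independent. Edges that meet a vertex before $v$ contribute nothing to $X$.

A variable of law $\Poi(p)$ conditioned to be positive is a mixture of laws $1+\Poi(p')$, as one sees by conditioning on the first arrival of a Poisson process on $[0,p]$. After this further conditioning, $N_v=1+N'_v$ and $N_w=1+N'_w$, where $N'_v,N'_w$ are Poisson, of mean zero in the case of $h$ or $g$. Every other vertex after $v$ carries a Poisson variable, except for $g$ when $v=h$ and $w\neq g$. In that case $g$ is not adjacent to $v$, since otherwise $w=g$. Nor is it adjacent to $w$, which lies on the same side.

Thus $vw$ is the only edge that contributes a constant term, and $X=1+Z$, where $Z$ is a sum of Poisson variables and of products of two independent Poisson variables. Each term has variance at least its mean; for a product, the mean is $pp'$ and the variance is $pp'(1+p+p')$. Any two terms have nonnegative covariance, being monomials in independent nonnegative variables. Hence $\Var Z\geq\E[Z]$, and under the conditioning:
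\[ \E[X^2-5X+5]=\E[Z^2-3Z+1]=\Var Z-\E[Z]+(\E[Z]-1)^2\geq0\ .\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:half}]
By Proposition~\ref{prop:flow}, it is enough to cover a fraction $s/2$ of the cells with an admissible graph $H=(V_1\sqcup V_2,E)$ of mass $s>0$. The proof has three parts.
\begin{enumerate}
\item \emph{Reduction to $s\geq1/2$.} The disjoint union of $\lfloor1/s\rfloor\leq k_1k_2$ copies of $H$ is admissible and has mass in $[1/2,1]$. Suppose that a placement of this union covers at least half as many cells as the union has edges. Then one of the copies covers at least $|E|/2$ cells by itself. So we may assume that $s\in[1/2,1]$.

\item \emph{The two moments.} Apply the random placement described above and fix a cell. Let $D_j$ be the set of heads on side $j$, and let $t_v$ be the indicator that $v$ is a head. For a head $v$, let $N_v$ be the indicator that $v$ lies in the row or the column of the cell. For the other vertices of $V_j$, let the $N_v$ be independent of law $\Poi(1/k_j)$. Define $X$ as in Proposition~\ref{prop:first}.

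Since $1-e^{-1/k_j}\leq1/k_j$, a monotone coupling shows that the cell is covered with probability at least $\Pb(X\geq1)$. Given the two heads of the cell, Proposition~\ref{prop:first} applies. Averaging over them, this probability is at least $\E[X]-\frac15\E[X^2]$.

The two sides are independent, and for $v,v'\in V_j$:
\[ \E[N_v]=\frac1{k_j}\ ,\qquad\E[N_vN_{v'}]=\frac{\one_{v=v'}}{k_j}+\frac{1-t_vt_{v'}}{k_j^2}\ . \]
In particular $\E[X]=s$. Let $\eta_j:=\frac1{k_j}\sum_{v\in D_j}\alpha_v$. Let $\lambda_v$ be the part of the size $\alpha_v$ that comes from neighbors that are heads, and let $\lambda$ be the mass of the edges between $D_1$ and $D_2$. Summing $\E[N_aN_{a'}]\E[N_bN_{b'}]$ over ordered pairs of edges $(a,b),(a',b')$ gives:
\[ \E[X^2]=s+\sum_{j=1}^2\frac1{k_j}\sum_{v\in V_j}(\alpha_v^2-\lambda_v^2)+s^2-\eta_1^2-\eta_2^2+\lambda^2\ . \]
As $\lambda$ is the average of $\lambda_v$ over $D_1$, we have $\lambda^2\leq\frac1{k_1}\sum_{v\in D_1}\lambda_v^2$. So the terms in $\lambda$ and $\lambda_v$ can be dropped.

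Let $\theta$ be the smallest size in $D_j$. Heads have size in $[\theta,1]$, so they satisfy $\alpha_v^2\leq(1+\theta)\alpha_v-\theta$. The other vertices of $V_j$ satisfy $\alpha_v^2\leq\theta\alpha_v$. Therefore:
\[ \frac1{k_j}\sum_{v\in V_j}\alpha_v^2\leq(1+\theta)\eta_j-\theta+\theta(s-\eta_j)=\eta_j-\theta(1-s)\leq\eta_j\ . \]
Since $\eta_j-\eta_j^2\leq1/4$ and $(s-\frac12)(s-1)\leq0$, we obtain:
\[ \E[X^2]\leq s+s^2+\tfrac12\leq\tfrac52s\ . \]
The cell is thus covered with probability at least $s-\frac15\cdot\frac52s=s/2$.

\item \emph{Repetition.} The number of covered cells is an integer in $[0,|E|]$ whose mean is at least $|E|/2$. If it is below $|E|/2$, it is at most $(|E|-1)/2$. So it reaches $|E|/2$ with probability at least $1/(|E|+1)$, and we repeat the placement until it does.\qedhere
\end{enumerate}
\end{proof}

\section{Sharp Bounds on Non-Signaling Assistance}\label{section:NS}
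We first build channels on which assistance helps a lot. We then show that they are extremal in two senses.

\subsection{Channels with a Large Non-Signaling Advantage}
\begin{proposition}\label{prop:example}
For every large enough even square $k$, there is a deterministic channel $W_k$, whose graph contains no $K_{6,6}$, such that as $k\to\infty$:
\begin{enumerate}
\item $\SNS(W_k,k,k)\geq1-1/k$;
\item $\Su(W_k,k,k)\leq c^*+o(1)$;
\item $\Su(W_k,\ell_1,\ell_2)\leq1-e^{-k^2/(\ell_1\ell_2)}+o(1)$, whenever $\ell_1,\ell_2\leq k$ and $k/\ell_1,k/\ell_2$ stay bounded.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $V_j:=A_j\sqcup B_j$, with $|A_j|=k/2$ and $|B_j|=k^{3/2}$. Each vertex of $A_1$ draws $k$ independent uniform vertices of $B_2$ and is joined to them. Each vertex of $A_2$ does the same in $B_1$. The following properties hold with probability tending to $1$.
\begin{itemize}
\item At most $k^{7/4}$ draws repeat an edge, since the expected number of such draws is at most $k^{3/2}$.
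\item There is no $K_{6,6}$, since the expected number of copies is at most $2k^6(k^{3/2})^6(k^{-1/2})^{36}=2k^{-3}$.
\item Every placement into at most $k$ rows and $k$ columns covers at most $k^{15/8}$ cells more than its expectation. Indeed, there are $e^{O(k^{3/2}\ln k)}$ placements. By McDiarmid's inequality for the $k^2$ draws, each one fails with probability at most $e^{-2k^{7/4}}$.
\end{itemize}
Fix such a graph, and add at most $k^{7/4}$ disjoint edges on new vertices so that it has exactly $k^2$ edges. All its degrees are at most $k$. Let $W_k$ be its channel.

We now bound the expectation in the third property. Suppose that row $i$ contains $a_i$ vertices of $A_1$ and a fraction $p_i$ of $B_1$, and that column $i'$ contains $a'_{i'}$ vertices of $A_2$ and a fraction $p'_{i'}$ of $B_2$. Put $\mu_{ii'}:=k(a_ip'_{i'}+a'_{i'}p_i)$, so that $\sum_{i,i'}\mu_{ii'}=k^2$. For $p\in[0,1]$ and $n\geq1$, we have $0\leq e^{-np}-(1-p)^n\leq1/n$. So the cell $(i,i')$ is covered with probability:
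\[ 1-(1-p'_{i'})^{ka_i}(1-p_i)^{ka'_{i'}}\leq1-e^{-\mu_{ii'}}+2/k\ . \]
If $\mu$ is supported in a set of $\Lambda$ cells, concavity shows that at most $\Lambda(1-e^{-k^2/\Lambda})+o(k^2)$ cells are covered in the final graph. Taking $\Lambda=\ell_1\ell_2$ gives the third claim. With $k$ rows and $k$ columns, at least half of the rows avoid $A_1$ and at least half of the columns avoid $A_2$. We can then take $\Lambda=\frac34k^2$, which gives the second claim.

For the first claim, we give a feasible point of the program of Proposition~\ref{prop:LP}. The inputs $x$ are the $k^2$ edges. Set $p_x:=1$. For a vertex $y$ of degree $d\leq k$ on side $j$, set:
\[ r^j_{x,y}:=1-\frac1k\ \text{ if $x$ contains $y$},\qquad r^j_{x,y}:=\frac{k-(1-1/k)d}{k^2-d}\in\Big[\frac1{k^2},\frac1k\Big]\ \text{ otherwise.} \]
Then $\sum_xr^j_{x,y}=k$. If $(y_1,y_2)$ is not an edge, set $r_{x,y_1,y_2}:=1/k^2$ for all $x$. If it is an edge, set $r_{x,y_1,y_2}:=1-1/k$ for $x=(y_1,y_2)$, and $r_{x,y_1,y_2}:=\frac1{k(k^2-1)}\leq\frac1{k^2}$ for all other $x$. In both cases $\sum_xr_{x,y_1,y_2}=1$ and $r_{x,y_1,y_2}\leq r^1_{x,y_1},r^2_{x,y_2}$. The last constraint holds for $x\neq(y_1,y_2)$ because $r^1_{x,y_1}+r^2_{x,y_2}\leq1$, and for $x=(y_1,y_2)$ it reads $1/k\geq0$. The objective value is $1-1/k$.
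\end{proof}

\subsection{The Exact Constant for Channels without Large Complete Bipartite Subgraphs}
\begin{theorem}\label{theo:exact}
For every integer $t\geq2$ and every $\varepsilon>0$, there is $k_0$ with the following property. If $W$ is deterministic, $G_W$ contains no $K_{t,t}$, and $k_1,k_2\geq k_0$, then:
\[ \Su(W,k_1,k_2)\geq(c^*-\varepsilon)\,\SNS(W,k_1,k_2)\ . \]
For $t\geq6$, the constant $c^*=\frac34(1-e^{-4/3})$ cannot be replaced by a larger one.
\end{theorem}

The new ingredient is to bias the vertices of small degree away from the classes that are already heavily loaded.

\begin{proof}
Optimality follows from Proposition~\ref{prop:example}. For the lower bound, take the subgraph of Proposition~\ref{prop:flow}, call its mass $s_0$, and fix a small $\delta>0$. The proof has four parts.
\begin{enumerate}
\item \emph{Removing the edges between large vertices.} Call a vertex large if its size exceeds $\delta$, and small otherwise. Side $j$ has at most $s_0k_j/\delta$ large vertices. By the K\H{o}v\'ari--S\'os--Tur\'an bound, the edges between large vertices have mass at most $s_0(2\delta^{-2}k_2^{-1/t}+t\delta^{-1}k_1^{-1})$. This is at most $\delta s_0$ if $k_0$ is large enough.

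Delete these edges and recompute the sizes, but keep the labels large and small. The new mass is $s\geq(1-\delta)s_0$. Write $s=\beta_1+\beta_2+\gamma$, where $\beta_j$ is the mass of the edges with a large endpoint on side $j$, and $\gamma$ is the mass of the edges with two small endpoints.

\item \emph{The placement.} Independently on each side $j$, place the large vertices by the layered placement into $k_j$ classes. The \emph{load} of a class is the sum of the sizes of its large vertices. The average load of the $k_j$ classes is always $\beta_j$. Since the layers are sorted, every load lies in $[m_j,m_j+1]$, where $m_j\geq0$ is the sum over the layers of their smallest size.

Write the load of a fixed class as $\beta_j+\xi_j$. Then $\E[\xi_j]=0$ and $|\xi_j|\leq1$. A variable in $[0,1]$ of mean $z$ has variance at most $z(1-z)$. Applying this with $z=\beta_j-m_j\leq\beta_j$ gives:
\[ \E[\xi_j^2]\leq w(\beta_j)\ ,\quad\text{where } w(\beta):=\begin{cases}\beta(1-\beta)&\text{if }\beta\leq1/2\ ,\\ 1/4&\text{otherwise.}\end{cases} \]
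Give this class the weight $u_j:=1-\frac23\xi_j\in[\frac13,\frac53]$. The weights of the $k_j$ classes sum to $k_j$. Place each small vertex of side $j$ independently, choosing a class with probability equal to its weight divided by $k_j$.

\item \emph{Poisson approximation.} Fix a cell, and let $\xi_j,u_j$ refer to its row and its column. Given the placement of the large vertices, the expected number of edges in the cell is:
\[ Y:=(\beta_1+\xi_1)u_2+(\beta_2+\xi_2)u_1+\gamma u_1u_2\geq0\ . \]
Consider the edges whose large endpoint, if any, lies in the cell. Apply Janson's inequality to their sets of small endpoints. The cell is covered with conditional probability at least $1-e^{-Y}-\Delta$, where $\Delta$ is the conditional expected number of pairs of edges in the cell that share a small vertex.

At most $\frac12\delta k_1\cdot sk_1k_2$ pairs of edges share a small right vertex. That vertex lies in the column with probability $1/k_2$. Independently, the two left endpoints lie in the row with probability at most $(5/3)^2/k_1^2\leq3/k_1^2$. Adding the symmetric term gives $\E[\Delta]\leq3\delta s$.

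\item \emph{The second moment of $Y$.} Expanding, we have:
\[ Y=s+\big(1-\tfrac23(s-\beta_1)\big)\xi_1+\big(1-\tfrac23(s-\beta_2)\big)\xi_2-\big(\tfrac43-\tfrac49\gamma\big)\xi_1\xi_2\ . \]
As $\xi_1$ and $\xi_2$ are independent and centered, $\E[Y]=s$ and:
\[ \Var Y\leq\big(1-\tfrac23(s-\beta_1)\big)^2w(\beta_1)+\big(1-\tfrac23(s-\beta_2)\big)^2w(\beta_2)+\tfrac{16}9w(\beta_1)w(\beta_2)\ . \]
For fixed $s$, the right-hand side is symmetric and nondecreasing in $\beta_1,\beta_2$. To bound it, we may thus assume that $\beta_1\geq\beta_2$ and $\beta_1+\beta_2=s$. Put $P:=\beta_1\beta_2\leq1/4$ and $\zeta:=\max(0,\beta_1-\frac12)$. Then $w(\beta_1)=\beta_1(1-\beta_1)+\zeta^2$ and $w(\beta_2)=\beta_2(1-\beta_2)$, and the right-hand side equals:
\[ s-s^2+P\big(\tfrac{10}9+\tfrac89P\big)+\zeta^2\big(1+\tfrac49\beta_2-\tfrac43\beta_2^2\big)\leq s-s^2+\tfrac43(P+\zeta^2)\ . \]
Moreover $P+\zeta^2\leq P+(\beta_1-\frac s2)^2=s^2/4\leq s/4$. Hence $\E[Y^2]\leq\frac43s$.

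The function $\varphi(y):=\int_0^1e^{-\tau y}\,d\tau$ is convex and decreasing, and $y\varphi(y)=1-e^{-y}$. Jensen's inequality for the probability measure of density $Y/s$ gives:
\[ \E[1-e^{-Y}]=\E[Y\varphi(Y)]\geq s\,\varphi\big(\E[Y^2]/s\big)\geq s\,\varphi(4/3)=c^*s\ . \]
\end{enumerate}
Each cell is therefore covered with probability at least $(c^*-3\delta)(1-\delta)s_0$. This is at least $(c^*-\varepsilon)s_0$ when $\delta$ is small enough.
\end{proof}

\subsection{The Optimal Exponent with Fewer Messages}
We return to arbitrary deterministic channels.

\begin{theorem}\label{theo:backoff}
For every $\varepsilon\in(0,1)$, there is $T\geq1$ with the following property. Let $W$ be deterministic, with $\SNS(W,k_1,k_2)\geq\sigma>0$. Then for all positive integers $\ell_1\leq\sigma k_1/T$ and $\ell_2\leq\sigma k_2/T$:
\[ \Su(W,\ell_1,\ell_2)\geq1-\exp\Big(-(1-\varepsilon)\,\sigma\,\frac{k_1k_2}{\ell_1\ell_2}\Big)\ . \]
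If $1-\varepsilon$ is replaced by $1+\varepsilon$, the statement is false for every $T$.
\end{theorem}

\begin{corollary}
For every deterministic channel $W$ and every $\sigma>0$, there is $C$ such that the following holds for all $n,k_1,k_2$. If $\SNS(W^{\otimes n},k_1,k_2)\geq\sigma$, then $\Su(W^{\otimes n},\ell_1,\ell_2)=1$ for all positive integers $\ell_j\leq k_j/(C\sqrt n)$.
\end{corollary}
\begin{proof}
Take $\varepsilon=1/2$, and choose $C\geq T/\sigma$ with $\sigma C^2/2>\ln|\mathcal X|$. By Proposition~\ref{prop:flow}, $\ell_1\ell_2\leq\sigma k_1k_2\leq|\mathcal X|^n$. An optimal placement thus leaves at most $|\mathcal X|^ne^{-\sigma C^2n/2}<1$ cells uncovered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:backoff}]
For the last sentence, use Proposition~\ref{prop:example} with $\sigma=1-1/k$ and $\ell_1=\ell_2=\lfloor k/(2T)\rfloor$, and let $k\to\infty$.

For the bound, set $\delta:=\varepsilon/3$, $R:=4/\delta^2$ and $T:=32e^{2R}/\delta^4$. Take an admissible subgraph with $|E|\geq\sigma k_1k_2$ edges. We use $L:=\lfloor(1+\delta)\ell_1\rfloor$ rows and keep $\ell_1$ good ones. Put $M:=|E|/(L\ell_2)$. By the assumption on $\ell_1,\ell_2$:
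\[ \deg(a)\leq k_2\leq\frac{2\ell_2M}T\ \text{ for }a\in V_1\ ,\qquad\deg(b)\leq k_1\leq\frac{LM}T\ \text{ for }b\in V_2\ . \]
\begin{enumerate}
\item \emph{The columns.} Use the layered placement of $V_2$ into $\ell_2$ columns, with layers $Q_1,Q_2,\dots$ Let $\theta_q$ and $\bar\theta_q$ be the minimum and the average of $\deg(b)/L$ over $Q_q$. We have $\sum_q\bar\theta_q=M$, $\bar\theta_q\geq\theta_q\geq\bar\theta_{q+1}$ and $\bar\theta_1\leq M/T\leq\delta M$. Hence:
\[ (1-\delta)M\leq\sum_q\theta_q\leq M\ . \]
For $A\subseteq V_1$, define $Z_q(A)$ so that $e^{-\theta_q}Z_q(A)$ is the fraction of $Q_q$ with no neighbor in $A$. Call $A$ \emph{good} if $\sum_q(Z_q(A)-1)\leq\delta M$. A fixed column contains one independent uniform vertex of each layer. So the probability that it has no edge to a good set $A$ is:
\begin{equation}\label{eq:good}
\prod_qe^{-\theta_q}Z_q(A)\leq\exp\Big(-\sum_q\theta_q+\sum_q(Z_q(A)-1)\Big)\leq e^{-(1-2\delta)M}\ .
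\end{equation}

\item \emph{A random row is usually good.} Let $A$ contain each left vertex independently with probability $1/L$. Since $(1-1/L)^{\deg(b)}\leq e^{-\theta_q}$ for $b\in Q_q$, we have $\E[Z_q]\leq1$. There are at most $M/R$ layers with $\theta_q>R$, so the sum of their $Z_q$ has mean at most $M/R$.

Let $f$ be the sum of $Z_q-1$ over the other layers. Then $\E[f]\leq0$, and adding or removing $a$ changes $f$ by at most $e^R\deg(a)/\ell_2$. By the Efron--Stein inequality:
\[ \Var f\leq\frac{e^{2R}}{L\ell_2^2}\sum_{a\in V_1}\deg(a)^2\leq\frac{2e^{2R}M^2}T\ . \]
The positive part of $\sum_q(Z_q-1)$ thus has mean at most $M/R+e^RM\sqrt{2/T}=\delta^2M/2$. By Markov's inequality, $A$ is good with probability at least $1-\delta/2$.

\item \emph{Selecting the rows.} Send the left vertices independently and uniformly to $L$ rows. The expected number of rows that are not good is at most $\delta L/2\leq\delta\ell_1$. So some outcome has at most $\lfloor\delta\ell_1\rfloor=L-\ell_1$ of them. Keep $\ell_1$ good rows and add the remaining vertices to any of them, which uncovers no cell. By~\eqref{eq:good}, some placement of $V_2$ leaves at most a fraction $e^{-(1-2\delta)M}$ of the cells uncovered. Finally:
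\[ (1-2\delta)M\geq\frac{1-2\delta}{1+\delta}\cdot\frac{|E|}{\ell_1\ell_2}\geq(1-\varepsilon)\,\sigma\,\frac{k_1k_2}{\ell_1\ell_2}\ .\qedhere \]
\end{enumerate}
\end{proof}

\section{Hardness of Approximation}\label{section:hard}
In this section the channel is given by its full table of probabilities.

\begin{theorem}\label{theo:hard}
For every fixed $\varepsilon\in(0,e^{-1})$, given $W,k_1,k_2$, it is NP-hard to distinguish the case $\Su(W,k_1,k_2)=1$:
\begin{enumerate}
\item from the case $\Su(W,k_1,k_2)\leq\varepsilon$, for semi-deterministic channels;
\item from the case $\Su(W,k_1,k_2)\leq1-e^{-1}+\varepsilon$, for deterministic channels.
\end{enumerate}
Both statements hold under the restriction $k_2=|\mathcal Y_2|$.
\end{theorem}

\subsection{The Repeated Coloring Game}
By~\cite{FHKS02}, there is $\gamma>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. We call these positive and negative instances.

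In the associated game, one player receives a uniform edge and assigns two distinct colors of $\mathbb Z_3$ to its endpoints. The other player receives a uniform endpoint of that edge and colors it. They win if they agree on this endpoint. We play $r$ independent copies in parallel. Let $U$ be the set of $r$-tuples of edges and $V$ the set of $r$-tuples of vertices. Write $u\sim v$ if each vertex of $v$ is an endpoint of the corresponding edge of $u$. The questions form a uniform pair $u\sim v$, and both marginals are uniform. The answer sets $\Sigma_U$ and $\Sigma_V$ have $6^r$ and $3^r$ elements. The answers $b\in\Sigma_U$ and $a\in\Sigma_V$ win if $\pi_{uv}(b)=a$, where $\pi_{uv}$ reads off the colors of $v$.

On a negative instance, one copy is won with probability at most $1-\gamma/2$. By the parallel repetition theorem~\cite{Raz98}, the repeated game is won with probability at most $\omega:=2^{-cr}$, for an absolute constant $c>0$.

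On a positive instance, fix a proper coloring $\chi$. For each $r$-tuple $\tau$ of permutations of the colors, playing $\tau_i\circ\chi$ in copy $i$ is a strategy $\chi_\tau$ that always wins. For each $u$, the map $\tau\mapsto\chi_\tau(u)$ is a bijection onto $\Sigma_U$. For each $v$, the map $\tau\mapsto\chi_\tau(v)$ is a bijection from the $3^r$ tuples of cyclic shifts onto $\Sigma_V$.

We will use the following form of the usual list decoding argument.

\begin{proposition}\label{prop:list}
Consider a negative instance, and one of the two players, who has $k$ possible answers. For each of this player's questions $z$, let $A_1(z),\dots,A_k(z)$ be a partition of the answers, with empty parts allowed. For each $i\in[k]$, fix a strategy of the other player. For uniform $i$ and random questions, the probability that $A_i(z)$ contains an answer that wins together with strategy $i$ is at most $2\sqrt\omega$.
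\end{proposition}
\begin{proof}
The mean of $|A_i(z)|$ is $1$, so $|A_i(z)|>1/\sqrt\omega$ has probability at most $\sqrt\omega$. Let $p$ be the probability that $|A_i(z)|\leq1/\sqrt\omega$ and that $A_i(z)$ contains a winning answer. Answering with a uniform element of $A_i(z)$, whenever it is nonempty, wins with probability at least $p\sqrt\omega$ on average over $i$. So $p\leq\sqrt\omega$.
\end{proof}

\subsection{The Reductions}
\begin{proof}[Proof of Theorem~\ref{theo:hard}]
We take $r$ to be a large constant, so both constructions have polynomial size.
\begin{enumerate}
\item Let $\mathcal X:=U\times\Sigma_U$, $\mathcal Y_1:=V\times\Sigma_V$ and $\mathcal Y_2:=U$, with $k_1:=3^r$ and $k_2:=|U|$. On input $(u,b)$, the channel picks a uniform $v\sim u$ and outputs:
\[ y_1=(v,\pi_{uv}(b))\ ,\qquad y_2=u\ . \]
On a positive instance, identify the first message with a tuple $\tau$ of cyclic shifts, and the second with a question $u$. Send $(u,\chi_\tau(u))$. The first receiver sees $(v,\chi_\tau(v))$, which determines $\tau$, and the second sees $u$. So $\Su(W,k_1,k_2)=1$.

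On a negative instance, take any code and let $A_i(v):=\{a:d_1(v,a)=i\}$. A pair of messages $(i,i')$ can succeed only if its input $(u,b)$ satisfies $d_2(u)=i'$. So for fixed $i$, each $u$ serves at most one value of $i'$. The success probability is therefore at most:
\[ \E_{i,u}\Big[\max_b\ \Pb_{v\sim u}\big(\pi_{uv}(b)\in A_i(v)\big)\Big]\leq2\sqrt\omega\ , \]
by Proposition~\ref{prop:list}, where strategy $i$ answers $u$ with a maximizing $b$. This is at most $\varepsilon$ for large $r$.

\item We use the partition systems of Feige~\cite{Feige98}, as in~\cite{KLMM08,FV10}. The left side of the graph is $U\times\Sigma_U$. The right side consists of all pairs $(v,f)$, where $v\in V$ and $f$ maps $\Sigma_V$ to $\{u:u\sim v\}$. Join $(u,b)$ to $(v,f)$ if $u\sim v$ and $f(\pi_{uv}(b))=u$. Let $k_1:=6^r$, and let $k_2$ be the number of right vertices.

On a positive instance, give each right vertex its own column, and put $(u,\chi_\tau(u))$ in row $\tau$. Then $(v,f)$ has a neighbor in every row $\tau$, namely $(u,\chi_\tau(u))$ with $u:=f(\chi_\tau(v))$. So all cells are covered.

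On a negative instance, take any placement. Let $A_i(u)$ be the set of $b$ such that $(u,b)$ lies in row $i$, and let $q_{i,v,a}:=\Pb_{u\sim v}\big(a\in\pi_{uv}(A_i(u))\big)$. A row has no more covered cells than it has neighbors. For a uniform $f$, the values $f(a)$ are independent. So the fraction of covered cells is at most:
\[ \E_{i,v}\Big[1-\prod_{a\in\Sigma_V}(1-q_{i,v,a})\Big]\ . \]
We have $\E_{i,v}[\sum_aq_{i,v,a}]\leq\E_{i,u}|A_i(u)|=1$, and Proposition~\ref{prop:list} gives $\E_{i,v}[\max_aq_{i,v,a}]\leq2\sqrt\omega$. Put $\delta:=\omega^{1/4}$. Except for a fraction $2\delta$ of the pairs $(i,v)$, all the $q_{i,v,a}$ are at most $\delta$. For $0\leq q\leq\delta$, we have $1-q\geq e^{-q/(1-\delta)}$. By concavity, the fraction of covered cells is at most $2\delta+1-e^{-1/(1-\delta)}$. This is at most $1-e^{-1}+\varepsilon$ for large $r$.\qedhere
\end{enumerate}
\end{proof}

\begin{rk}
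On a graph with $n$ vertices, the first reduction produces a channel of size $N=n^{O(r)}$, even when $r$ grows. Take $r=\lceil(\log n)^{1/\varepsilon}\rceil$. This rules out a polynomial-time $2^{-(\log N)^{1-\varepsilon}}$-approximation for semi-deterministic channels, unless NP has quasi-polynomial time algorithms.
\end{rk}

\section{Conclusion}
We have shown that non-signaling assistance at most doubles the success probability of a deterministic broadcast channel, and that it can multiply it by a factor approaching $1/c^*\approx1.81$. The latter factor is asymptotically exact for large message sets when the graph excludes a fixed $K_{t,t}$ with $t\geq6$. Deterministic channels admit a randomized $1/2$-approximation, whereas one noisy output is enough to make every constant ratio NP-hard.

Two gaps remain. We conjecture that $\Su\geq c^*\,\SNS$ for all deterministic channels; our proof of Theorem~\ref{theo:exact} does not handle edges between two vertices of large degree. It is also open which approximation ratios between $1/2$ and $1-e^{-1}$ are achievable for deterministic channels. By Proposition~\ref{prop:example}, a ratio above $c^*$ cannot be proved by comparison with the non-signaling value alone.

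\end{document}
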